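\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}

\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\pol}{pol}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{Polygons and spectra of submodule lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{KS}, Kendziorra and Schmidt proposed submodule lattices with the metric $d(U,V)=h(U+V)-h(U\cap V)$ as alphabets for network coding, and they computed the sizes of spheres for the module $\mathbb{Z}_{p^s}^N$. The same sizes arise over the ring $\mathbb{F}_p[t]/(t^s)$. We ask whether the eigenvalues of these metric spaces tell the two rings apart, and we show that they do not. Consider a finite module of any type $\lambda$ over a commutative discrete valuation ring with residue field $\mathbb{F}_q$. We prove that the number of closed polygons of submodules, with prescribed heights at the vertices and prescribed erasure and error types along the sides, depends on the ring and the module only through $q$ and $\lambda$. Hence, for two such modules with the same $q$ and $\lambda$, one orthogonal matrix transforms all sphere matrices of the first lattice into those of the second. In particular, the subgroup lattice of a finite abelian $p$-group is isospectral to the invariant subspace lattice of a nilpotent matrix over $\mathbb{F}_p$ of the same type, although the two are not isometric when $\lambda_3\geq 2$.
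\end{abstract}

\begin{flushleft}
\begin{small}2020 \textit{Mathematics Subject Classification:} 06C05, 05C50, 05A15, 20K27, 16G20.\end{small}
\end{flushleft}

\section{Introduction}

In random network coding the nodes of a network forward random linear combinations of the packets they receive. What can survive the transmission is the span of the packets. For this reason K\"otter and Kschischang \cite{KK} took the subspace lattice of $\mathbb{F}_q^N$ as their alphabet. Kendziorra and Schmidt \cite{KS} replaced it by a finite modular lattice, regarded as a metric space. Their main example is the submodule lattice of $\mathbb{Z}_{p^s}^N$.

For this lattice they expressed the sizes of spheres by the numbers of submodules of each type. These numbers do not change when $\mathbb{Z}_{p^s}$ is replaced by $\mathbb{F}_p[t]/(t^s)$. Yet for $s\geq2$ and $N\geq3$ the two metric spaces are different. The sizes of the spheres of radius $r$ are the row sums of a symmetric matrix, the \textit{sphere matrix}, whose $(U,V)$-entry records whether $d(U,V)\leq r$. So one is led to ask: \textit{do the eigenvalues of the sphere matrices depend on the ring?} Through traces, this becomes a question on the number of closed polygons with given side lengths.

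The closest earlier results concern free submodules of a free module. Bader and Onn \cite{BO} showed that the free submodules of a given rank carry a multiplicity-free representation of the general linear group, and they computed the eigenvalues of its Hecke algebra. Lavi and Parzanchevski \cite{LP} proved that the inclusion graphs between free submodules of rank one and of a second rank are isospectral for the two rings. They conjectured the same for any two ranks. Lavi \cite{Lavi} recently proved this for any set of ranks, with an explicit block decomposition based on \cite{BO}. That approach uses a normal form for pairs of free submodules. For arbitrary submodules no such normal form is available, since already the classification of nested pairs is wild for $s\geq7$ (see \cite{RS}).

In this paper we answer the question for the whole lattice, and for ambient modules which need not be free. Let $M$ be a finite module of type $\lambda$ over a commutative discrete valuation ring with residue field $\mathbb{F}_q$. We count cyclic sequences of submodules $U_i$ of $M$ for which the heights of the $U_i$ and the types of $U_i/(U_i\cap U_{i+1})$ and $U_{i+1}/(U_i\cap U_{i+1})$ are prescribed. We show that this count is determined by the prescribed data, $\lambda$ and $q$. This is an analogue for cycles of Hall's theorem that the number of chains with factors of prescribed types does not depend on the ring. It follows that two lattices with the same $\lambda$ and $q$ have simultaneously similar sphere matrices. The isospectrality theorem of \cite{Lavi} is a special case. We also obtain, for every $q$ and $\lambda$, at least $\lambda_3$ isospectral lattices of which no two are isometric.

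The proof builds on two known ideas. First, we turn a polygon into a sheaf on a weighted projective line. This is a version over a valuation ring of the tilting correspondence between quiver representations and sheaves (cf.~\cite{GL}). Second, we count these sheaves along the kernels of the powers of a uniformizer $\pi$. For sheaves with a nilpotent endomorphism over $\mathbb{F}_q$, counting by such filtrations is the method of Schiffmann \cite{Sch} and of Mozgovoy and Schiffmann \cite{MS}. Mellit \cite{Mel} combined it with flags in a fibre, which detect the Jordan type there. The recursion we need is valid in mixed characteristic too, and it follows the kernel and the cokernel of $\pi$ together. It compares the spectra without computing them, and we give no closed formula for the eigenvalues.

Section \ref{prelim} collects the results that we quote. In Section \ref{polygons} we state and prove the theorem on polygons. Section \ref{spectra} contains the consequences for spectra and the non-isometric examples.

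\section{Preliminaries}\label{prelim}

Throughout, $\cO$ is a commutative discrete valuation ring with uniformizer $\pi$ and finite residue field $\mathbb{F}_q$ of characteristic $p$. We say that a quantity \textit{depends only on $q$} if, with its other parameters fixed, it has the same value for all rings $\cO$ with residue field $\mathbb{F}_q$. The kernel of multiplication by $\pi$ on $X$ is written $X[\pi]$. The set $\mathbb{N}$ includes $0$.

\subsection{Finite modules and their lattices}

A finite $\cO$-module $M$ is isomorphic to $M_\lambda:=\bigoplus_i\cO/\pi^{\lambda_i}\cO$ for a unique partition $\lambda$, its \textit{type} $\tp(M)$. Its \textit{height} is its composition length $h(M)=|\lambda|$. The conjugate partition is $\lambda'$, and the zero module has type $(0)$. The submodules of $M$ form a modular lattice $L(M)$ with the metric
\[
 d(U,V)=h(U+V)-h(U\cap V)=h\bigl(U/(U\cap V)\bigr)+h\bigl(V/(U\cap V)\bigr).
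\]
In \cite{KS} the last two summands are called the erasure and the error from $U$ to $V$. Accordingly we call $\tp(U/(U\cap V))$ the \textit{erasure type} and $\tp(V/(U\cap V))$ the \textit{error type} from $U$ to $V$. The pairs at distance one are the edges of the \textit{Hasse graph} of $L(M)$.

\begin{example}
If $\cO=\mathbb{Z}_{(p)}$ is the localization of $\mathbb{Z}$ at $p$, then $L(M_\lambda)$ is the subgroup lattice of the abelian $p$-group of type $\lambda$. The choice $\lambda=(s^N)$ gives $L(\mathbb{Z}_{p^s}^N)$.
\end{example}

\begin{example}
If $\cO=\mathbb{F}_q[[t]]$, then $L(M_\lambda)$ is the lattice of invariant subspaces of a nilpotent matrix over $\mathbb{F}_q$ with Jordan blocks of sizes $\lambda_1,\lambda_2,\dots$.
\end{example}

\subsection{Hall numbers}

The following facts are in \cite[Chapter II]{Mac}. The lattice $L(M_\lambda)$ is self-dual. The order of $\Aut M_\lambda$ depends only on $q$. So does the \textit{Hall number} $G^\lambda_{\mu\nu}$, which counts the submodules $U\leq M_\lambda$ with $\tp(U)=\nu$ and $\tp(M_\lambda/U)=\mu$. Hence the number $\alpha(\lambda,\nu)$ of all submodules of type $\nu$ in $M_\lambda$ depends only on $q$. The \textit{Hall algebra} has a $\mathbb{Z}$-basis $(u_\lambda)$ and the product $u_\mu u_\nu=\sum_\lambda G^\lambda_{\mu\nu}u_\lambda$. It is associative and commutative, and the elements $u_{(1^j)}$ generate it.

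For $b\in\mathbb{N}^k$ let $\ch(\lambda,b)$ be the number of chains $0=X_0\leq\dots\leq X_k=M_\lambda$ with $h(X_j/X_{j-1})=b_j$ for all $j$. The next lemma is well known.

\begin{lemma}\label{chains}
Let $0\leq r\leq k$. Consider the matrix $(\ch(\lambda,b))$, whose rows are indexed by the partitions of $r$ and whose columns are indexed by the $b\in\mathbb{N}^k$ with sum $r$. It depends only on $q$, and its rows are linearly independent.
\end{lemma}

\begin{proof}
Put $v_j:=\sum_{|\mu|=j}u_\mu$. Then $\ch(\lambda,b)$ is the coefficient of $u_\lambda$ in $v_{b_1}\cdots v_{b_k}$, so it depends only on $q$. For $m>0$ we have
\[
 \sum_{j=0}^m(-1)^jq^{\binom j2}u_{(1^j)}v_{m-j}=0 .
\]
Indeed, for $|\lambda|=m$ the coefficient of $u_\lambda$ is $\sum_j(-1)^jq^{\binom j2}\genfrac{[}{]}{0pt}{}{\lambda'_1}{j}_q$, which vanishes by the $q$-binomial theorem. So the $v_j$ generate the Hall algebra. Since $v_0=1$ and $r\leq k$, the products $v_{b_1}\cdots v_{b_k}$ span its part of degree $r$. Thus the matrix has full row rank.
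\end{proof}

\subsection{Graded modules in two variables}

Fix integers $n\geq1$ and $k\geq2$ and put $a:=nk$. Let $\Gamma$ be the abelian group with generators $\xi,\eta$ and the relation $a\xi=a\eta$. We grade $B:=\cO[x,y]$ by $\Gamma$, with $x\in B_\xi$ and $y\in B_\eta$. Then
\[
 f:=x^a-y^a
\]
is homogeneous. Define $\deg:\Gamma\to\mathbb{Z}$ by $\deg\xi=\deg\eta=1$. A statement holds \textit{in large degrees} if it holds for the components of all $g$ with $\deg g$ sufficiently large.

For a finitely generated graded $B$-module $T$, define graded $B$-modules $H^0(T)$ and $H^1(T)$ by the exact sequence
\[
 0\to H^0(T)\to T[1/x]\oplus T[1/y]\to T[1/xy]\to H^1(T)\to0,
\]
in which the middle map is the difference. This is \v{C}ech cohomology on the projective line over $\cO$. We use four standard properties.

\begin{itemize}
\item[(C1)] The functors $H^0$ and $H^1$ are $\cO$-linear. They depend on modules and homomorphisms only in large degrees. A sequence $0\to T'\to T\to T''\to0$ which is exact in large degrees gives an exact sequence
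\[
 0\to H^0(T')\to H^0(T)\to H^0(T'')\to H^1(T')\to H^1(T)\to H^1(T'')\to0 .
\]
\item[(C2)] Every $H^i(T)_g$ is a finitely generated $\cO$-module. In large degrees the natural map $T\to H^0(T)$ is bijective and $H^1(T)$ vanishes.
\item[(C3)] Both $x$ and $y$ act surjectively on $H^1(T)$. Writing $H^i_g$ for $H^i(T)_g$, there is for every $g\in\Gamma$ an exact sequence
\[
 0\to H^0_g\xrightarrow{(x,y)} H^0_{g+\xi}\oplus H^0_{g+\eta}\xrightarrow{(y,-x)} H^0_{g+\xi+\eta}\to H^1_g\to H^1_{g+\xi}\oplus H^1_{g+\eta}.
\]
\item[(C4)] If $fT=0$, then $H^0(T)=T[1/xy]$ and $H^1(T)=0$. The monomials $x^iy^j$ with $i,j\in\mathbb{Z}$ then identify all components of $H^0(T)$ with $H^0(T)_0$, in such a way that $x$ and $y$ act as the identity.
\end{itemize}

Property (C1) holds because localization is exact, and (C2) is Serre's theorem (see \cite[15.1.5]{BS}). For (C3), note that $H^1(T)$ is a quotient of $T[1/xy]$. The Koszul complex of $x,y$ is exact on each of the three localizations, so the snake lemma gives the sequence. In (C4) the three localizations coincide, and the identifications are consistent because $x^ay^{-a}$ acts as $1$.

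\subsection{Weighted projective lines}

Let $\widetilde\Gamma$ be obtained from $\Gamma$ by adjoining an element $\zeta$ with $(k+1)\zeta=a\xi$, and put $\deg\zeta:=a/(k+1)$. The ring
\[
 \Lambda:=B[z]/(z^{k+1}-f)
\]
is graded by $\widetilde\Gamma$, with $z\in\Lambda_\zeta$. It is free of finite rank over $B$, so $\Lambda[\pi]=0$. A finitely generated graded $\Lambda$-module $E$ is the same as a sequence
\[
 E^0\xrightarrow{z}E^1\xrightarrow{z}\cdots\xrightarrow{z}E^k\xrightarrow{z}E^0
\]
of finitely generated graded $B$-modules and $B$-linear maps with $z^{k+1}=f$. Here $E^j_g=E_{g+j\zeta}$ for $g\in\Gamma$. The last map shifts the grading by $a\xi$, and the others preserve it.

Let $\cA$ be the quotient of the category of these modules by the subcategory of modules which vanish in large degrees. It is an abelian category. Its morphisms are homomorphisms defined in large degrees, and two of them are equal if they agree in large degrees. Kernels and cokernels are those of modules, so we may argue with homogeneous elements of large degree. Let $\cT\subseteq\cA$ be the full subcategory of objects annihilated by a power of $\pi$, and let $\cH\subseteq\cT$ consist of the objects annihilated by $\pi$.

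The category $\cH$ is equivalent to the one obtained in the same way from
\[
 \Lambda/\pi\Lambda=\mathbb{F}_q[x,y,z]/(z^{k+1}-x^a+y^a).
\]
So it depends only on $q$. It is the category of coherent sheaves on the weighted projective line over $\mathbb{F}_q$ with weights $(a,a,k+1)$. We need one result of Geigle and Lenzing \cite{GL}. For a treatment over arbitrary fields see \cite{HIMO}.

\begin{theo}\label{hereditary}
For all $X,Y\in\cH$ the groups $\Hom(X,Y)$ and $\Ext^1_\cH(X,Y)$ are finite, and $\Ext^2_\cH(X,Y)=0$.
\end{theo}

Consequently, for subobjects $X'\subseteq X$ and $Y'\subseteq Y$ in $\cH$, the natural maps
\begin{equation}\label{onto}
 \Ext^1_\cH(X,Y)\to\Ext^1_\cH(X',Y)\quad\text{and}\quad\Ext^1_\cH(X,Y)\to\Ext^1_\cH(X,Y/Y')
\end{equation}
are surjective. For $E\in\cT$ and $Y\in\cH$ the group $\Hom(E,Y)=\Hom(E/\pi E,Y)$ is finite. Filtering the target by powers of $\pi$ shows that all morphism sets in $\cT$ are finite.

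\section{Polygons in submodule lattices}\label{polygons}

In $L(\mathbb{Z}_{p^s}^N)$ an open path with given side lengths can be counted one side at a time. By \cite[Section 4.2]{KS}, the number of possible next vertices of each type depends only on the type of the current vertex. A closed path cannot be counted like this, because one has to remember the position of the current vertex relative to the first one. If the type of the module is not rectangular, then even the number of neighbours of a vertex need not be determined by its type, as the example $\mathbb{Z}_4\times\mathbb{Z}_2$ in \cite{KS} shows.

\begin{defn}
An \textit{$n$-gon} in a finite $\cO$-module $M$ is a family of submodules $U_i\leq M$, not necessarily distinct, indexed by $i\in\mathbb{Z}/n\mathbb{Z}$. Its \textit{signature} is the family $\sigma=(l_i,\mu^i,\nu^i)_i$, where $l_i=h(U_i)$ and where $\mu^i$ and $\nu^i$ are the erasure type and the error type from $U_i$ to $U_{i+1}$. We write $\pol(M,\sigma)$ for the number of $n$-gons in $M$ with signature $\sigma$.
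\end{defn}

The rest of this section proves the following result.

\begin{theo}\label{main}
Let $\cO$ and $\cO'$ be commutative discrete valuation rings whose residue fields have the same finite order $q$. Let $M$ and $M'$ be finite modules of the same type over $\cO$ and $\cO'$ respectively. Then
\[
 \pol(M,\sigma)=\pol(M',\sigma)
\]
for every $n\geq1$ and every signature $\sigma$.
\end{theo}

We will count polygons in all modules at once, each with the reciprocal of its number of automorphisms as weight. Additional chains of submodules will allow us to separate the types afterwards.

\subsection{A correspondence with sheaves}

For $i\in\mathbb{Z}/n\mathbb{Z}$ put $g_i:=ik(\xi-\eta)\in\Gamma$. Then $g_i+k\xi=g_{i+1}+k\eta$, so the set
\[
 \Sigma:=\{g_i+j\xi,\ g_i+j\eta\mid i\in\mathbb{Z}/n\mathbb{Z},\ 0\leq j\leq k\}
\]
is a closed staircase in $\Gamma$ with the lower corners $g_i$. The homomorphism $\Gamma\to\mathbb{Z}/2a\mathbb{Z}$ with $\xi\mapsto1$ and $\eta\mapsto-1$ has the kernel $\mathbb{Z}(\xi+\eta)$ and is bijective on $\Sigma$. If $\omega_r\in\Sigma$ has the image $r$, then $\omega_{r+1}-\omega_r$ is $\xi$ or $-\eta$. Let
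\[
 \Gamma^+:=\Sigma+\mathbb{N}(\xi+\eta)
\]
be the region on and above the staircase. By the previous observations, $\Gamma^+$ is closed under adding $\xi$ and $\eta$, and it is the disjoint union of $\Sigma$ and $\Gamma^++\xi+\eta$. In particular, if $g\in\Gamma^+$ and one of $g+\xi$, $g+\eta$ lies in $\Sigma$, then $g\in\Sigma$.

\begin{defn}
A \textit{marked polygon} $\bP$ consists of a finite $\cO$-module $M$, a chain $0=M^0\leq\dots\leq M^k=M$, and submodules $V_g\leq M$ for $g\in\Sigma$, such that
\begin{itemize}
\item[(P1)] $V_g\leq V_{g'}$ whenever $g,g'\in\Sigma$ and $g'-g\in\{\xi,\eta\}$,
\item[(P2)] $V_{g_i}=V_{g_i+k\eta}\cap V_{g_i+k\xi}$ for all $i$,
\item[(P3)] $\sum_{g\in\Sigma}V_g=M$.
\end{itemize}
An isomorphism of marked polygons is an isomorphism of the ambient modules which respects all $M^j$ and $V_g$. The \textit{dimension vector} $\dim\bP$ is the list of the numbers $h(V_g)$ for $g\in\Sigma$ and $h(M^j)$ for $1\leq j\leq k$.
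\end{defn}

So a marked polygon is an $n$-gon $U_i=V_{g_i+k\eta}$ whose vertices generate $M$, together with $2n+1$ chains of $k$ steps. One chain leads from $0$ to $M$. The others lead from $U_i\cap U_{i+1}$ to $U_i$ and to $U_{i+1}$.

We now define the corresponding objects of $\cT$. If a finitely generated graded $B$-module $T$ is annihilated by a power of $\pi$ in large degrees, then $\chi_g(T):=h(H^0(T)_g)-h(H^1(T)_g)$ is an integer by (C1) and (C2).

\begin{defn}
The \textit{dimension vector} $\dim E$ of $E\in\cT$ is the list of the numbers $\chi_g(E^k)$ for $g\in\Sigma$ and $\chi_0(E^j)-\chi_0(E^0)$ for $1\leq j\leq k$. We call $E$ \textit{admissible} if
\begin{itemize}
\item[(A1)] $z:E^j\to E^{j+1}$ is injective in large degrees for $0\leq j<k$,
\item[(A2)] $H^0(E^0)_g=0$ for all $g\in\Sigma$ and for all $g=g_i+k\xi+k\eta$,
\item[(A3)] $H^1(E^k)_g=0$ for all $g\in\Sigma$.
\end{itemize}
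\end{defn}

By (C1) the dimension vector is additive on short exact sequences in $\cT$.

Suppose that submodules $V_g\leq M$, $g\in\Sigma$, satisfy (P1). We extend them to a graded $B$-module $V$ by repeated pushouts. Put $V_g:=0$ for $g\notin\Gamma^+$. Between components indexed by $\Sigma$, let $x$ and $y$ act by the inclusions. For $g\in\Gamma^+$ define, by induction on $\deg g$, the component $V_{g+\xi+\eta}$ and the two maps into it by the pushout square
\[
\begin{array}{ccc}
 V_g&\xrightarrow{\ x\ }&V_{g+\xi}\\
 {\scriptstyle y}\big\downarrow&&\big\downarrow{\scriptstyle y}\\
 V_{g+\eta}&\xrightarrow{\ x\ }&V_{g+\xi+\eta}.
\end{array}
\]
By the properties of $\Gamma^+$ this defines every component and every map exactly once. The module $V$ is generated by the $V_g$ with $g\in\Sigma$. So it is finitely generated and annihilated by $\pi^{h(M)}$. The inclusions into $M$ extend uniquely to $\cO$-linear maps $\rho:V_g\to M$, for all $g$, with $\rho(xv)=\rho(yv)=\rho(v)$.

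\begin{lemma}\label{pushout}
In this situation the following statements hold.
\begin{itemize}
\item[(a)] For $g\in\Gamma^+$ the map $V_g\to H^0(V)_g$ is bijective and $H^1(V)_g=0$.
\item[(b)] (P2) holds if and only if $\rho$ is injective on $V_{g_i+k\xi+k\eta}$ for all $i$.
\item[(c)] (P3) holds if and only if $\rho$ is surjective in large degrees.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A pushout of an injective map is injective. So by induction $x$ and $y$ are injective on $V$, and
\[
 0\to V_g\to V_{g+\xi}\oplus V_{g+\eta}\to V_{g+\xi+\eta}\to0
\]
is exact for $g\in\Gamma^+$. The claim holds in large degrees by (C2), and we use descending induction on $\deg g$. Assume it for $g+\xi$, $g+\eta$ and $g+\xi+\eta$. Comparison of the above sequence with (C3) shows that $V_g\to H^0(V)_g$ is bijective. It also shows that the map $(y,-x)$ in (C3) is surjective. Therefore $H^1(V)_g$ embeds into $H^1(V)_{g+\xi}\oplus H^1(V)_{g+\eta}=0$.

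(b) By pasting $k^2$ pushout squares, $V_{g_i+k\xi+k\eta}$ is the pushout of $V_{g_i+k\xi}$ and $V_{g_i+k\eta}$ over $V_{g_i}$. So the kernel of $\rho$ on it is isomorphic to $(V_{g_i+k\xi}\cap V_{g_i+k\eta})/V_{g_i}$.

(c) The image $\rho(V_g)$ is the sum of the $V_{g'}$ with $g'\in\Sigma$ and $g-g'\in\mathbb{N}\xi+\mathbb{N}\eta$. Every element of $\Gamma$ of degree at least $a$ lies in $\mathbb{N}\xi+\mathbb{N}\eta$. So in large degrees all $g'\in\Sigma$ occur.
\end{proof}

\begin{prop}\label{correspondence}
There is a bijection between the isomorphism classes of marked polygons and those of admissible objects of $\cT$. It preserves dimension vectors and automorphism groups. The object belonging to a marked polygon in $M$ is annihilated by $\pi^{h(M)}$.
\end{prop}

\begin{proof}
Let $\bP$ be a marked polygon, and form $V$ and $\rho$ as above. Put
\[
 E^j_g:=\{v\in V_g\mid\rho(v)\in M^j\}.
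\]
Then $E^0\subseteq\dots\subseteq E^k=V$ are graded $B$-modules, and $fV\subseteq E^0$. Let $z:E^j\to E^{j+1}$ be the inclusion for $j<k$, and let $z:E^k\to E^0$ be multiplication by $f$. This defines an object $E=E(\bP)$, which is annihilated by $\pi^{h(M)}$ and satisfies (A1). Lemma \ref{pushout}(a) gives (A3).

By Lemma \ref{pushout}(c), $\rho$ identifies $(E^j/E^0)_g$ with $M^j$ in large degrees. By (C2) and (C4) we obtain $H^0(E^j/E^0)_g=M^j$ for all $g$. For $g\in\Gamma^+$ the exact sequence of (C1) now reads
\begin{equation}\label{recover}
 0\to H^0(E^0)_g\to H^0(E^k)_g=V_g\xrightarrow{\ \rho\ }M=H^0(E^k/E^0)_g .
\end{equation}
The map $\rho$ is the inclusion for $g\in\Sigma$, and it is injective for $g=g_i+k\xi+k\eta$ by Lemma \ref{pushout}(b). So (A2) holds. Moreover $\chi_g(E^k)=h(V_g)$ for $g\in\Sigma$, and $\chi_0(E^j)-\chi_0(E^0)=\chi_0(E^j/E^0)=h(M^j)$. Thus $\dim E(\bP)=\dim\bP$.

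Conversely, let $E$ be admissible. After discarding small degrees, (A1) allows us to regard $z:E^j\to E^{j+1}$ as an inclusion for $j<k$. Since $z^{k+1}=f$, the remaining map $z:E^k\to E^0$ is multiplication by $f$. In particular $f$ annihilates $E^k/E^0$. Put
\[
 M^j:=H^0(E^j/E^0)_0\qquad\text{and}\qquad M:=M^k .
\]
These finite modules form a chain from $0$ to $M$. By (C1) and (C4) we have maps $\rho':H^0(E^k)_g\to M$ with the kernels $H^0(E^0)_g$ and with $\rho'(xv)=\rho'(yv)=\rho'(v)$. For $g\in\Sigma$ the map $\rho'$ is injective by (A2), and we define $V_g$ as its image. Then (P1) holds, so we can form $V$ and $\rho$.

Since $x$ and $y$ act surjectively on $H^1(E^k)$, condition (A3) implies $H^1(E^k)_g=0$ for all $g\in\Gamma^+$. By (C3), for these $g$ the module $H^0(E^k)_{g+\xi+\eta}$ is the pushout of $H^0(E^k)_{g+\xi}$ and $H^0(E^k)_{g+\eta}$ over $H^0(E^k)_g$. So the isomorphisms $H^0(E^k)_g\to V_g$ for $g\in\Sigma$ extend uniquely to isomorphisms for all $g\in\Gamma^+$ which commute with $x$ and $y$. They carry $\rho'$ to $\rho$.

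In large degrees we have $H^0(E^k)_g=E^k_g$. There $\rho'$ is the projection onto $(E^k/E^0)_g=M$, and the preimage of $M^j$ is $E^j_g$. Hence (P3) follows from Lemma \ref{pushout}(c), and (P2) follows from (A2) and Lemma \ref{pushout}(b). We have obtained a marked polygon $\bP(E)$ and an isomorphism $E\cong E(\bP(E))$ in $\cT$.

On the other hand, (\ref{recover}) and the equalities $H^0(E^j/E^0)_0=M^j$ give an isomorphism $\bP(E(\bP))\cong\bP$. Both constructions are functorial with respect to isomorphisms, and the two isomorphisms just found are natural. So the constructions are mutually inverse equivalences of groupoids.
\end{proof}

Admissibility can be tested inside $\cH$.

\begin{lemma}\label{test}
An object $E\in\cT$ is admissible if and only if $E[\pi]$ satisfies (A1) and (A2) and $E/\pi E$ satisfies (A3).
\end{lemma}

\begin{proof}
If a module $X$ is annihilated by a power of $\pi$, then $X=0$, $X[\pi]=0$ and $X/\pi X=0$ are equivalent. Applied to the kernel of $E^j\to E^{j+1}$ in large degrees, this settles (A1). By (C1), the functor $H^0$ is left exact and $H^1$ is right exact. Therefore
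\[
 H^0(E^0[\pi])_g=H^0(E^0)_g[\pi]\quad\text{and}\quad H^1(E^k/\pi E^k)_g=H^1(E^k)_g/\pi H^1(E^k)_g .
\]
This settles (A2) and (A3).
\end{proof}

\subsection{Mass computation}

The \textit{mass} of a class of objects is the sum of $1/|\Aut X|$ over its isomorphism classes $X$. We take such sums in $[0,\infty]$, with $0\cdot\infty=0$, so they may be rearranged freely. For $K,C\in\cH$, a vector $\delta$ and $s\in\mathbb{N}$, let $w_s(K,C,\delta)$ be the mass of the objects $E\in\cT$ with
\[
 \pi^sE=0,\qquad E[\pi]\cong K,\qquad E/\pi E\cong C,\qquad\dim E=\delta .
\]
We will derive a recursion for $w_s$ in which only the category $\cH$ appears.

Let $F\in\cT$ and $K\in\cH$, and let $\varepsilon\in\Ext^1_\cA(F,K)$ be the class of a sequence $0\to K\to E\to F\to0$. The snake lemma for multiplication by $\pi$ gives an exact sequence
\begin{equation}\label{snake}
 0\to K\to E[\pi]\to F[\pi]\xrightarrow{\ \partial\varepsilon\ }K\to E/\pi E\to F/\pi F\to0 .
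\end{equation}
The map $\partial:\Ext^1_\cA(F,K)\to\Hom(F[\pi],K)$ is natural in $K$. As a natural transformation of additive functors it is a group homomorphism.

\begin{lemma}\label{ext}
For $F\in\cT$ and $K\in\cH$ the sequence
\[
 0\to\Ext^1_\cH(F/\pi F,K)\to\Ext^1_\cA(F,K)\xrightarrow{\ \partial\ }\Hom(F[\pi],K)\to0
\]
is exact, where the first map is the pullback along $F\to F/\pi F$. If $\partial\varepsilon=0$ and $\varepsilon$ has the middle term $E$, then the preimage of $\varepsilon$ has the middle term $E/\pi E$.
\end{lemma}

\begin{proof}
If $\partial\varepsilon=0$, then $0\to K\to E/\pi E\to F/\pi F\to0$ is exact by (\ref{snake}), and $\varepsilon$ is its pullback. Conversely, let $\varepsilon$ be the pullback of a sequence $0\to K\to X\to F/\pi F\to0$ in $\cH$. Then $E\to X$ factors through $E/\pi E$. So $K\to E/\pi E$ is injective, $\partial\varepsilon=0$, and $E/\pi E\to X$ is an equivalence of extensions. This proves everything except the surjectivity of $\partial$.

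By naturality it suffices to show that $-\mathrm{id}$ lies in the image of $\partial$ when $K=F[\pi]$. Choose an exact sequence $0\to G\to P\to F\to0$ in which $P$ is a finitely generated free graded $\Lambda$-module. Since $P[\pi]=0$, the snake lemma gives an exact sequence
\[
 0\to K\xrightarrow{\ \gamma\ }G/\pi G\to P/\pi P .
\]
So $G/\pi G$ is an extension of a subobject of $P/\pi P$ by $K$. By (\ref{onto}) this extension is the restriction of an extension
\[
 0\to K\xrightarrow{\ \iota\ }X\to P/\pi P\to0
\]
in $\cH$. That is, there is a morphism $\varphi:G/\pi G\to X$ over $P/\pi P$ with $\varphi\gamma=\iota$.

Let $Y$ be the fibre product of $X$ and $P$ over $P/\pi P$. It is an extension of $P$ by $K$. The map $\psi:G\to Y$, $u\mapsto(\varphi(u+\pi G),u)$, lifts the inclusion of $G$ into $P$. Hence $Y/\psi(G)$ is an extension of $F$ by $K$. To compute its connecting map, lift an element $e\in K=F[\pi]$ to $v\in P$ and then to $(v',v)\in Y$. We have $\pi v\in G$ and $\gamma(e)=\pi v+\pi G$. Since $\pi X=0$,
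\[
 \pi(v',v)=(0,\pi v)=\psi(\pi v)-(\iota(e),0).
\]
So the connecting map sends $e$ to $-e$.
\end{proof}

For $X,Y,C\in\cH$ let $\theta(X,Y;C)$ be the proportion of the elements of $\Ext^1_\cH(X,Y)$ whose middle term is isomorphic to $C$. For $K',C',K,C\in\cH$ put
\[
 \tau(K',C';K,C):=\frac{|\Ext^1_\cH(C',K)|}{|\Aut K|\,|\Hom(C',K)|}\sum_{c}\theta(C',\coker c;C),
\]
where $c$ runs through the monomorphisms $K'\to K$.

\begin{prop}\label{recursion}
The number $w_0(K,C,\delta)$ is $1$ if $K=C=0$ and $\delta=0$, and it is $0$ otherwise. For $s\geq1$ we have
\[
 \boxed{\;w_s(K,C,\delta)=\sum_{K',C'}\tau(K',C';K,C)\;w_{s-1}(K',C',\delta-\dim K)\;}
\]
where $K'$ and $C'$ run through the isomorphism classes of $\cH$. In particular, $w_s(K,C,\delta)$ depends only on $q$.
\end{prop}

\begin{proof}
The statement on $w_0$ is clear. For $s\geq1$ we sort the objects $E$ with $E[\pi]\cong K$ by the isomorphism class of $F=E/E[\pi]$. The conditions $\pi^sE=0$ and $\dim E=\delta$ mean $\pi^{s-1}F=0$ and $\dim F=\delta-\dim K$. Fix such an $F$ and put $K':=F[\pi]$ and $C':=F/\pi F$. It suffices to show that the objects $E$ with
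\begin{equation}\label{fibre}
 E[\pi]\cong K,\qquad E/E[\pi]\cong F,\qquad E/\pi E\cong C
\end{equation}
have the mass $\tau(K',C';K,C)/|\Aut F|$.

We first pass to extension classes, as in Riedtmann's formula \cite{Rie}. If $E$ satisfies (\ref{fibre}), there are $|\Aut K|\,|\Aut F|$ exact sequences $0\to K\to E\to F\to0$ in which the image of $K$ is $E[\pi]$. The group $\Aut E$ acts on them. Its orbits correspond to extension classes, and every stabilizer has the order $|\Hom(F,K)|=|\Hom(C',K)|$. So $E$ accounts for exactly
\[
 \frac{|\Aut K|\,|\Aut F|\,|\Hom(C',K)|}{|\Aut E|}
\]
classes. By (\ref{snake}), the image of $K$ in an extension $\varepsilon$ is all of $E[\pi]$ if and only if $\partial\varepsilon$ is a monomorphism. The mass in question is therefore
\begin{equation}\label{classes}
 \frac{|\{\varepsilon\in\Ext^1_\cA(F,K)\mid\partial\varepsilon\text{ is a monomorphism},\ E_\varepsilon/\pi E_\varepsilon\cong C\}|}{|\Aut K|\,|\Aut F|\,|\Hom(C',K)|},
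\end{equation}
where $E_\varepsilon$ denotes the middle term of $\varepsilon$.

Now fix a monomorphism $c:K'\to K$, and let $r:K\to\coker c$ be the projection. By Lemma \ref{ext}, the set $\partial^{-1}(c)$ is a coset of $\Ext^1_\cH(C',K)$. For $\varepsilon$ in this coset, the pushout $r_*\varepsilon$ satisfies $\partial(r_*\varepsilon)=rc=0$. So it comes from a unique element $\bar\varepsilon\in\Ext^1_\cH(C',\coker c)$. The middle term of $r_*\varepsilon$ is $E_\varepsilon/c(K')$, and $c(K')\subseteq\pi E_\varepsilon$ by (\ref{snake}). By Lemma \ref{ext}, the middle term of $\bar\varepsilon$ is therefore $E_\varepsilon/\pi E_\varepsilon$.

The map $\varepsilon\mapsto\bar\varepsilon$ is affine. Its linear part is
\[
 r_*:\Ext^1_\cH(C',K)\to\Ext^1_\cH(C',\coker c),
\]
which is surjective by (\ref{onto}). So it takes every value equally often. Hence $c$ contributes $|\Ext^1_\cH(C',K)|\,\theta(C',\coker c;C)$ to the numerator of (\ref{classes}). Summation over $c$ proves the recursion.

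The numbers $\tau$ and the dimension vectors of objects of $\cH$ are defined in terms of $\Lambda/\pi\Lambda$ alone. So the last statement follows by induction on $s$.
\end{proof}

\begin{cor}\label{mass}
The mass of the marked polygons with a given dimension vector $\delta$ depends only on $q$.
\end{cor}

\begin{proof}
Let $s$ be the entry of $\delta$ which prescribes $h(M)$. By Proposition \ref{correspondence} and Lemma \ref{test}, the mass equals $\sum_{K,C}w_s(K,C,\delta)$. Here $K$ runs through the isomorphism classes of $\cH$ which satisfy (A1) and (A2), and $C$ through those which satisfy (A3). These two ranges depend only on $q$, and so do the summands by Proposition \ref{recursion}.
\end{proof}

It remains to remove the markings.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\pol^\circ(M,\sigma)$ be the number of $n$-gons with signature $\sigma$ whose vertices generate $M$. Sorting polygons by the sum of their vertices gives
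\[
 \pol(M_\lambda,\sigma)=\sum_\kappa\alpha(\lambda,\kappa)\pol^\circ(M_\kappa,\sigma).
\]
So it suffices to show that $\pol^\circ(M_\lambda,\sigma)$ depends only on $q$.

Fix $n$ and the numbers $|\lambda|$, $l_i$, $|\mu^i|$ and $|\nu^i|$, and let the $2n+1$ partitions $\lambda,\mu^i,\nu^i$ of these sizes vary. We may assume that $l_i\leq|\lambda|$ and $l_i-|\mu^i|=l_{i+1}-|\nu^i|\geq0$ for all $i$, since otherwise there are no polygons. Choose $k\geq\max\{2,|\lambda|\}$.

Let $b,b^i,\tilde b^i\in\mathbb{N}^k$ have the sums $|\lambda|,|\mu^i|,|\nu^i|$ respectively. We use them as the step heights of the $2n+1$ chains of a marked polygon. Together with the $l_i$, they amount to a dimension vector $\delta$. The isomorphism classes of marked polygons with ambient type $\lambda$ are the orbits of $\Aut M_\lambda$ on the marked polygons in $M_\lambda$. So the mass of the marked polygons with dimension vector $\delta$ is
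\[
 \sum_{\lambda,(\mu^i),(\nu^i)}\frac{\pol^\circ(M_\lambda,\sigma)}{|\Aut M_\lambda|}\;\ch(\lambda,b)\prod_i\ch(\mu^i,b^i)\ch(\nu^i,\tilde b^i).
\]
By Corollary \ref{mass} this sum depends only on $q$.

As $b,b^i,\tilde b^i$ vary, we obtain a system of linear equations for the numbers $\pol^\circ(M_\lambda,\sigma)/|\Aut M_\lambda|$. Its coefficients form the Kronecker product of $2n+1$ matrices from Lemma \ref{chains}. This product depends only on $q$, and its rows, which belong to the unknowns, are linearly independent. So the system is the same for $\cO$ and $\cO'$, and it has only one solution. Since $|\Aut M_\lambda|$ depends only on $q$, the theorem follows.
\end{proof}

\section{Spectra}\label{spectra}

In this section $\cO,\cO'$ and $M,M'$ are as in Theorem \ref{main}, and $\lambda$ is the common type of $M$ and $M'$.

\subsection{Isospectral lattices}

We consider real matrices whose rows and columns are indexed by $L(M)$. Let $I_l$ be the diagonal $0$-$1$-matrix which selects the submodules of height $l$. Let $A_{\mu,\nu}$ be the $0$-$1$-matrix whose $(U,V)$-entry is $1$ if the erasure type from $U$ to $V$ is $\mu$ and the error type is $\nu$. Then $A_{\mu,\nu}^T=A_{\nu,\mu}$. The \textit{sphere matrix} of radius $r$ is
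\[
 S_r:=\sum_{|\mu|+|\nu|\leq r}A_{\mu,\nu}.
\]
Its rows are the characteristic vectors of the spheres $S(U,r)=\{V\mid d(U,V)\leq r\}$ of \cite{KS}. Matrices which belong to $M'$ carry a prime.

\begin{theo}\label{similar}
There is an orthogonal map $Q:\mathbb{R}^{L(M)}\to\mathbb{R}^{L(M')}$ such that
\[
 QI_l=I'_lQ\qquad\text{and}\qquad QA_{\mu,\nu}=A'_{\mu,\nu}Q
\]
for all $l,\mu,\nu$. It can be chosen to map the all-one vector to the all-one vector.
\end{theo}

\begin{proof}
For a signature $\sigma=(l_i,\mu^i,\nu^i)_i$ we have
\[
 \operatorname{tr}\bigl(I_{l_1}A_{\mu^1,\nu^1}\cdots I_{l_n}A_{\mu^n,\nu^n}\bigr)=\pol(M,\sigma).
\]
Both $A_{(0),(0)}$ and $\sum_lI_l$ equal the identity matrix. So every product of the matrices $I_l$ and $A_{\mu,\nu}$ is a sum of alternating products of this form. By Theorem \ref{main}, corresponding products for $M$ and $M'$ have the same trace.

The rest is the usual trace argument. The free real algebra on the symbols $I_l$ and $A_{\mu,\nu}$ acts on $\mathbb{R}^{L(M)}$ and on $\mathbb{R}^{L(M')}$. Both modules are semisimple, because the generating matrices are closed under transposition. They have the same character, so they are isomorphic. Let $X$ be an isomorphism. Transposition permutes the generators in the same way on both sides, so $X^T$ is a homomorphism in the opposite direction. Thus $X^TX$ commutes with all generators, and so does its positive definite square root $Z$. Then $Q:=XZ^{-1}$ is an orthogonal isomorphism.

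Finally, $\sum_{\mu,\nu}A_{\mu,\nu}$ is the all-one matrix. So $Q$ maps the all-one vector to plus or minus the all-one vector, and we replace $Q$ by $-Q$ if necessary.
\end{proof}

We call the triple formed by the height, the number of lower covers and the number of upper covers of a submodule its \textit{profile}.

\begin{cor}\label{cospectral}
The following matrices have the same eigenvalues, with multiplicities, for $M$ and for $M'$:
\begin{itemize}
\item[(a)] every matrix whose $(U,V)$-entry is a given function of $h(U)$, $h(V)$ and the erasure and error types from $U$ to $V$, such as the sphere matrices $S_r$, the matrix $(d(U,V))$ and the adjacency matrix of the Hasse graph,
\item[(b)] the Laplacian of the Hasse graph and, if $M\neq0$, the transition matrix of the simple random walk on it,
\item[(c)] the principal submatrix of any of these on the submodules whose profile lies in a given set, for instance on the submodules of a given height.
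\end{itemize}
\end{cor}

\begin{proof}
The matrices in (a) are linear combinations of the $I_lA_{\mu,\nu}I_m$. Put $A:=A_{(0),(1)}$. Two distinct submodules have a common upper cover if and only if they have the same height and distance two, and then this cover is unique. The same holds for lower covers. Therefore
\[
 AA^T-A_{(1),(1)}\qquad\text{and}\qquad A^TA-A_{(1),(1)}
\]
are the diagonal matrices of the numbers of upper and of lower covers. So $Q$ intertwines them with their counterparts for $M'$, which gives (b). It also follows that $Q$ maps the span of the submodules with a given profile onto the corresponding span for $M'$. This gives (c).
\end{proof}

\begin{remark}
Let $\lambda=(s^N)$. A submodule of type $\mu$ has $(q^{\mu'_1}-1)/(q-1)$ lower covers and $(q^{N-\mu'_s}-1)/(q-1)$ upper covers. So its profile records $|\mu|$, $\mu'_1$ and $\mu'_s$. It is free of rank $j$ over $\cO/\pi^s\cO$ if and only if $\mu'_1=j$ and $|\mu|=sj$. By Corollary \ref{cospectral}(c), the inclusion graphs on the free submodules with ranks in any given set are isospectral. This is \cite[Theorem 7.6(1)]{Lavi}. For $s\leq3$ the profile determines the type, so the corollary then applies to the submodules of any one type.
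\end{remark}

\begin{remark}
A code with minimum distance at least $D$ is an independent set in the graph with adjacency matrix $S_{D-1}-S_0$. Every bound that uses only the spectrum of this matrix, or of its restriction to one height, therefore has the same value for $M$ and $M'$. We make no claim on the sizes of the optimal codes themselves.
\end{remark}

\subsection{Non-isometric lattices}

We now check that Theorem \ref{similar} is not explained by an isometry. The argument combines the classical coordinatization by frames (cf.~\cite{JM}) with a theorem of Jakub\'ik \cite{Jak}: if two finite modular lattices have isomorphic Hasse graphs, then they are isomorphic to $\mathbf{L}_1\times\mathbf{L}_2$ and $\mathbf{L}_1^*\times\mathbf{L}_2$ for some lattices $\mathbf{L}_1,\mathbf{L}_2$, where $\mathbf{L}_1^*$ is the dual of $\mathbf{L}_1$. Let $e(\cO)\in\{1,2,\dots,\infty\}$ be the valuation of $p$ in $\cO$.

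\begin{prop}\label{isometry}
If $L(M)$ and $L(M')$ are isometric, then
\[
 \min\{e(\cO),\lambda_3\}=\min\{e(\cO'),\lambda_3\}.
\]
\end{prop}

\begin{proof}
We may assume $r:=\lambda_3\geq1$. An isometry is an isomorphism of the Hasse graphs. In a direct product of two nontrivial finite lattices there are two distinct atoms whose join lies above no third atom. In $L(M)$ the join of two distinct atoms lies above $q+1$ atoms. So $L(M)$ is directly indecomposable. It is also self-dual, and hence Jakub\'ik's theorem yields a lattice isomorphism $L(M)\to L(M')$.

Choose a submodule of $M$ which is free over $\cO/\pi^r\cO$ with a basis $m_1,m_2,m_3$. Put $X_i:=\langle m_i\rangle$, $Y:=\langle m_1+m_3\rangle$ and $Z:=\langle m_3-m_2\rangle$. For a submodule $U$ define
\[
 \Phi(U):=\Bigl(\bigl((U+X_3)\cap(Y+X_2)\bigr)+Z\Bigr)\cap(X_1+X_2).
\]
If $U=\langle m_1+cm_2\rangle$ with $c\in\cO$, then $(U+X_3)\cap(Y+X_2)=\langle m_1+cm_2+m_3\rangle$, and so $\Phi(U)=\langle m_1+(c+1)m_2\rangle$. Thus $\Phi^p(X_1)=\langle m_1+pm_2\rangle$ and
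\[
 h\bigl(X_1\cap\Phi^p(X_1)\bigr)=\min\{e(\cO),r\}.
\]

Let $X'_i,Y',Z'$ be the images in $L(M')$. Each $X'_i$ has height $r$ and its submodules form a chain, so $X'_i\cong\cO'/\pi'^r\cO'$ for a uniformizer $\pi'$ of $\cO'$. The sum of the $X'_i$ is direct. In $X'_1\oplus X'_3$ the submodule $Y'$ is a complement of both summands, so it is the graph of an isomorphism between them. The same holds for $Z'$ in $X'_3\oplus X'_2$. We can therefore choose generators $m'_i$ of $X'_i$ with $Y'=\langle m'_1+m'_3\rangle$ and $Z'=\langle m'_3-m'_2\rangle$. The above calculation now shows that the image of $X_1\cap\Phi^p(X_1)$ has height $\min\{e(\cO'),r\}$. Since a lattice isomorphism preserves heights, the claim follows.
\end{proof}

\begin{cor}
Let $\lambda$ be a partition with $\lambda_3\geq2$.
\begin{itemize}
\item[(a)] For every prime $p$, the subgroup lattice of the abelian $p$-group of type $\lambda$ and the invariant subspace lattice of a nilpotent matrix of type $\lambda$ over $\mathbb{F}_p$ are isospectral in the sense of Theorem \ref{similar}, but not isometric.
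\item[(b)] For every prime power $q$ there are $\lambda_3$ submodule lattices of type $\lambda$, over discrete valuation rings with residue field $\mathbb{F}_q$, which are pairwise isospectral in this sense and pairwise non-isometric.
\end{itemize}
\end{cor}

\begin{proof}
We apply Theorem \ref{similar} and Proposition \ref{isometry}. For (a) note that $e(\mathbb{Z}_{(p)})=1$ and $e(\mathbb{F}_p[[t]])=\infty$. For (b) let $W$ be the ring of integers of the unramified extension of $\mathbb{Q}_p$ with residue field $\mathbb{F}_q$. The ring $W[t]/(t^j-p)$ is a discrete valuation ring with the same residue field and with $e=j$. Take $j=1,\dots,\lambda_3$.
\end{proof}

\begin{example}
The submodule lattices of $\mathbb{Z}_4^3$ and $(\mathbb{F}_2[t]/(t^2))^3$ both have $129$ elements. For every $n$ they contain equally many $n$-gons with any given side lengths. Their Hasse graphs have the same adjacency, Laplacian and distance spectra, but they are not isomorphic.
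\end{example}

\begin{remark}
By Proposition \ref{isometry}, Theorem \ref{main} cannot be extended to all finite configurations with prescribed distances, since $L(M)$ itself is such a configuration. We leave three questions open. Are the numbers $\pol(M_\lambda,\sigma)$ polynomials in $q$, as the Hall numbers are? Does Theorem \ref{main} remain true if the types of the vertices are prescribed in place of their heights? Does it hold over noncommutative chain rings?
\end{remark}

\end{document}
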